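\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PI}{F_n^{PI}}

\newtheorem{MyLemma}{Lemma}
\newtheorem{MyTheorem}{Theorem}
\newtheorem{MyRemark}{Remark}

\begin{document}

\mainmatter

\title{A Short Proof of the Pairwise Error Bound for Nonparametric Unsupervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Pairwise Error Bound}
\institute{}
\maketitle

\begin{abstract}
A partition of unlabeled data can be scored by the error of a classifier trained on it. Yang and Huang bound the error of the Gaussian plug-in classifier by twice a degree-normalized graph cut, plus a remainder $\cO(h^\gamma)$, where $h$ is the bandwidth and $\gamma$ the H\"older exponent. Their proof uses empirical process theory for VC classes, a generalized kernel density estimator and a convolution identity. We give a short proof that needs none of these. Each row of the cut counts the kernel votes against the label of one data point, and the plug-in classifier chooses the label with the fewest votes against it. Bernstein's inequality turns this observation into the bound. The proof is valid on every bounded domain, and it shows that the remainder can be deleted and the factor $2$ lowered to $1+o(1)$. We also recover the companion results for the nearest neighbor classifier and the misclassified volume, and we correct the comparison with the weighted volume of the cluster boundary.
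\end{abstract}

\section{Introduction}

Unsupervised classification treats clusters as classes and prefers the partitions from which a good classifier can be learned. Xu et al.~\cite{Xu04} carry this out for the SVM. Yang and Huang~\cite{YH12} do so for the nearest neighbor classifier (NN) and the plug-in classifier $\PI$. Their main theorem \cite[Theorem~3]{YH12} states that
\begin{equation}\label{eq:source}
R(\PI)\le \frac{2}{n^2}\sum_{l,m}\1_{\{Y_l\ne Y_m\}}
\frac{K_h(X_l-X_m)}{\sqrt{\hat f_h(X_l)\hat f_h(X_m)}}+\cO(h^\gamma),
\end{equation}
where $R$ is the misclassification error for the given sample and $\hat f_h$ is the kernel density estimator. This inequality is the link between classification and graph cuts. Its proof starts from the uniform convergence theorem of Gin\'e and Guillou~\cite{GG02}, and bounds the error by integrals of products of regression functions. It then extends the convergence theorem to a generalized density estimator by a covering number argument, substitutes this estimator at bandwidth $h/\sqrt2$ for each factor, and convolves two Gaussians to produce the pairwise sum.

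The framework is developed in \cite{YLYWH14}, again through kernel density estimation. Yang and Li~\cite{YL22} expand an empirical margin loss into a pairwise sum and control generalization by Rademacher complexity. Their similarity is different, and their bound is not (\ref{eq:source}). In a related line of work, Henze and Penrose~\cite{HP99} find the limiting fraction of the edges of a minimal spanning tree that join different classes, and Berisha et al.~\cite{BWHS14} bound the Bayes error by this limit. We are not aware of an earlier simplification of the proof of (\ref{eq:source}).

We prove (\ref{eq:source}) by reading its right side one row at a time. After a pointwise change of denominator, the sum over $m$ is an ordinary kernel estimate, namely the vote against the label $Y_l$ at $X_l$. The sum over $l$ is an ordinary sample mean. Hence the generalized estimator, the VC classes and the convolution all disappear. The complete proof consists of Lemma~\ref{lem:kde} and Theorem~\ref{thm:main}. Its individual tools are familiar. The comparison of the best label with a random label goes back to Cover and Hart~\cite{CH67}, and the expansion of a sample mean into pairs also occurs in \cite{YL22}. Concentration on a finite net appears in the NN analysis of \cite{YH12}, and Bernstein's inequality is applied to graph degrees in \cite{HAL07}. Our contribution is to show that these tools suffice.

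The short proof also closes a gap. The argument of \cite{YH12} needs $\hat f_h$ to converge uniformly, which fails at the boundary of the domain under the stated assumptions (Remark~\ref{rem:boundary}). Theorems~2 and~4 and Remark~1 of \cite{YH12} follow from our argument in a few more lines. Theorem~5 of \cite{YH12}, on the weighted volume of the cluster boundary, cannot hold under its printed hypotheses. We prove its inequality in the model where the boundary determines the labels.

Section~\ref{sec:model} sets up the model and proves the one kernel estimate that we need. Section~\ref{sec:main} contains the error bounds and their connections to other methods, and Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

Let $X$ take values in a bounded measurable set $\cX\subset\R^d$, and let its label $Y$ take values in $\{1,\dots,Q\}$ with $Q\ge2$. (For $Q=1$ the error is zero.) Class $i$ has prior $\pi^{(i)}>0$ and density $f^{(i)}$. On $\cX$ we write
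\[
p_i=\pi^{(i)}f^{(i)},\qquad f=\sum_i p_i,\qquad \eta_i=p_i/f .
\]

\subsection*{The Training Scheme}

As in \cite{YH12}, a partition of the data is modeled by labels for which the pairs $(X_l,Y_l)$, $l\ge 1$, are independent copies of $(X,Y)$. We put $\theta_{lm}=\1_{\{Y_l\ne Y_m\}}$, and $\sum_{l,m}$ runs over all ordered pairs in $\{1,\dots,n\}$. With the Gaussian kernel\footnote{The displayed definition in \cite{YH12} omits the factor $h^{-d}$, which its arguments require. The classifiers and the bound (\ref{eq:source}) do not depend on this factor.} $K_h(x)=(2\pi h^2)^{-d/2}e^{-\|x\|^2/(2h^2)}$ and a bandwidth $h=h_n$, define
\[
\hat p_i(x)=\frac1n\sum_{m=1}^nK_h(x-X_m)\1_{\{Y_m=i\}},\qquad
\hat f_h=\sum_i\hat p_i,\qquad \hat\eta_i=\hat p_i/\hat f_h .
\]
The plug-in classifier $\PI(x)$ returns a label maximizing $\hat\eta_i(x)$, or equivalently $\hat p_i(x)$. Ties are broken by any measurable rule.

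\subsection*{The Misclassification Error}

The symbol $\E$ denotes expectation over a fresh pair $(X,Y)$, with the sample held fixed. The error of a classifier $F$ is
\[
R(F)=\E\,\1_{\{F(X)\ne Y\}}=\E\big[1-\eta_{F(X)}(X)\big].
\]
We use the following assumptions from \cite{YH12}. Their condition (B) contains further requirements that we do not need.

\smallskip
\textbf{(A1)} $0<f_{min}\le f\le f_{max}$ on $\cX$.

\textbf{(B)} $h\to0$ and $\log(1/h)/(nh^{d+2\gamma})\to0$.

\textbf{(C1)} On $\cX$, each $f^{(i)}$ lies between two positive constants.

\textbf{(C2)} On $\cX$, each $f^{(i)}$ is H\"older with exponent $\gamma>0$.
\smallskip

\noindent By (C2) there is a constant $c$ such that $f$ and every $p_i$ change by at most $c\|x-y\|^\gamma$ between points $x,y\in\cX$. Put
\[
\delta_n=h^\gamma+\sqrt{\log n/(nh^d)} .
\]
Under (B) we have $\delta_n=\cO(h^\gamma)$. Indeed, $N=nh^{d+2\gamma}$ tends to infinity, and $\log n=\log N+(d+2\gamma)\log(1/h)=o(N)$.

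The kernel mass that stays inside $\cX$, and the average mass that escapes, are
\[
w_h(x)=\int_{\cX}K_h(x-y)\,dy\in[0,1],\qquad \beta_h=\E[1-w_h(X)].
\]
Since $K_h$ is an approximate identity in $L^1$, we have $\beta_h\le f_{max}\|\1_{\cX}-K_h*\1_{\cX}\|_1\to0$ as $h\to0$. No regularity of $\cX$ is needed for this.

We use Bernstein's inequality \cite[Chapter~2]{BLM13} in the following form. If $\xi_1,\dots,\xi_n$ are i.i.d.\ in $[0,L]$ with mean $\mu\le M$, so that their variance is at most $LM$, then
\begin{equation}\label{eq:bernstein}
\Pr\Big[\Big|\frac1n\sum_l\xi_l-\mu\Big|>t\Big]\le2e^{-nt^2/(3LM)}\qquad(0<t\le M).
\end{equation}
Take $L=M=1$ and $t=3\sqrt{\log n/n}$. By the Borel--Cantelli lemma, any sequence of nonrandom measurable functions $g_n$ with values in $[0,1]$ satisfies, with probability~$1$,
\begin{equation}\label{eq:lln}
\frac1n\sum_lg_n(X_l,Y_l)=\E\,g_n(X,Y)+\cO\big(\sqrt{\log n/n}\big).
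\end{equation}
All estimates below are for large $n$, and are uniform over $\cX$ and over the labels.

\begin{MyLemma}\label{lem:kde}
Assume (A1), (C2) and $\delta_n\to0$. With probability $1$,
\[
\hat p_i=w_hp_i+\cO(\delta_n)\quad\text{on }\cX .
\]
In particular, $\hat f_h\le f+\cO(\delta_n)$ on $\cX$.
\end{MyLemma}
\begin{proof}
The mean of $\hat p_i(x)$ is $\bar p_i(x)=\int_{\cX}K_h(x-y)p_i(y)\,dy$. It differs from $w_h(x)p_i(x)$ by at most $c\int K_h(z)\|z\|^\gamma dz=\cO(h^\gamma)$.

Apply (\ref{eq:bernstein}) with $L=h^{-d}$, $M=f_{max}$ and $t^2=3(3d+2)f_{max}\log n/(nh^d)$. For each $x$, it shows that $|\hat p_i(x)-\bar p_i(x)|>t$ has probability at most $2n^{-3d-2}$. The bounded set $\cX$ has an $n^{-3}$-net of $\cO(n^{3d})$ points. By the union bound and Borel--Cantelli, eventually $|\hat p_i-\bar p_i|\le t$ on this net. For large $n$ we have $\|\nabla K_h\|\le h^{-d-1}\le n^2$, so $|\hat p_i-\bar p_i|\le t+2/n=\cO(\delta_n)$ on all of $\cX$.
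\qed
\end{proof}

\begin{MyRemark}\label{rem:boundary}\normalfont
The factor $w_h$ cannot be replaced by $1$. The set $\cX$ lies in a half-space and comes arbitrarily close to its boundary, so $\inf_{\cX}w_h\le1/2$. Lemma~\ref{lem:kde} then gives $\sup_{\cX}|\hat f_h-f|\ge f_{min}/2-o(1)$. Thus the uniform consistency stated in \cite[Theorem~1]{YH12} is not available under (A1).
\end{MyRemark}

\section{Main Results}\label{sec:main}

We treat the NN and the plug-in classifier in turn, and the two proofs can be read independently. Both involve the asymptotic NN error of Cover and Hart~\cite{CH67},
\[
\Gamma=\E[1-\eta_Y(X)].
\]
Under (C1) every $\eta_i$ is less than $1$ on $\cX$, so $\Gamma>0$.

\subsection{Classification By Nearest Neighbor}

The soft NN rule $\widehat{NN}$ of \cite{YH12} has its own bandwidth $h^*=h_n^*$. It assigns label $i$ to $x$ with probability $\hat\eta_i^*(x)$, which is $\hat\eta_i(x)$ computed at bandwidth $h^*$. Its error is $R(\widehat{NN})=\E[1-\hat\eta^*_Y(X)]$. The associated pairwise sum is
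\[
T_n=\frac1{n^2}\sum_{l<m}\theta_{lm}K_h(X_l-X_m)\Big(\frac1{\hat f_h(X_l)}+\frac1{\hat f_h(X_m)}\Big).
\]

\begin{MyTheorem}\label{thm:nn}
Assume (A1), (B), (C2), $h^*\to0$ and $n(h^*)^d/\log n\to\infty$. With probability $1$, both $R(\widehat{NN})$ and $T_n$ converge to $\Gamma$.
\end{MyTheorem}
\begin{proof}
Collecting the terms with denominator $\hat f_h(X_l)$ gives
\begin{equation}\label{eq:rows}
T_n=\frac1n\sum_l\big(1-\hat\eta_{Y_l}(X_l)\big).
\end{equation}
Since $f\cdot(\hat\eta_i-\eta_i)=\hat p_i-p_i+\hat\eta_i(f-\hat f_h)$, Lemma~\ref{lem:kde} gives $|\hat\eta_i-\eta_i|\le2(1-w_h)+o(1)$. The same holds at bandwidth $h^*$, so $|R(\widehat{NN})-\Gamma|\le2\beta_{h^*}+o(1)$. Applying (\ref{eq:lln}) to the functions $1-\eta_i(x)$ and $1-w_h(x)$, we also get $|T_n-\Gamma|\le2\beta_h+o(1)$.
\qed
\end{proof}

This contains \cite[Theorem~2]{YH12}, which asserts that $R(\widehat{NN})-T_n\to0$ when $h^*\to0$ and $h^*\ge n^{-d_0}$ with $d_0<1/(2d)$.

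\subsection{Classification By Plug-in Classifier}

The similarity kernel and the cut in (\ref{eq:source}) are
\[
G_h(x,y)=\frac{K_h(x-y)}{\sqrt{\hat f_h(x)\hat f_h(y)}},\qquad
W_n=\frac1{n^2}\sum_{l,m}\theta_{lm}G_h(X_l,X_m).
\]

\begin{MyTheorem}\label{thm:main}
Assume (A1), (B) and (C2). With probability $1$,
\begin{equation}\label{eq:main}
R(\PI)\le W_n+\beta_h+\cO(h^\gamma).
\end{equation}
If (C1) also holds, then $R(\PI)\le(1+o(1))W_n$ with probability $1$. In particular, $R(\PI)\le2W_n$ for all large $n$, which implies (\ref{eq:source}).
\end{MyTheorem}
\begin{proof}
Consider the vote against label $i$ at $x$ and its nonrandom counterpart,
\[
v(x,i)=\frac1{f(x)}\sum_{j\ne i}\hat p_j(x),\qquad u(x,i)=w_h(x)\big(1-\eta_i(x)\big)\in[0,1].
\]
By Lemma~\ref{lem:kde}, $v=u+\cO(h^\gamma)$.

\smallskip\noindent\emph{Step 1: the classifier minimizes the vote.}
We have $v(X,\PI(X))\le v(X,Y)$ by the definition of $\PI$, and hence $u(X,\PI(X))\le u(X,Y)+\cO(h^\gamma)$. Since $1-\eta_i(x)\le u(x,i)+1-w_h(x)$, taking expectations gives
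\begin{equation}\label{eq:step1}
R(\PI)\le\E\,u(X,Y)+\beta_h+\cO(h^\gamma).
\end{equation}

\noindent\emph{Step 2: the average vote is a cut.}
Apply (\ref{eq:lln}) to $u$, replace $u$ by $v$ in the sample mean, and write out $v(X_l,Y_l)$:
\begin{equation}\label{eq:step2}
\E\,u(X,Y)=\frac1{n^2}\sum_{l,m}\theta_{lm}\frac{K_h(X_l-X_m)}{f(X_l)}+\cO(h^\gamma).
\end{equation}

\noindent\emph{Step 3: change of denominator.}
By Lemma~\ref{lem:kde}, $\hat f_h\le f+Ch^\gamma$ on $\cX$ for a constant $C$. So for $x,y\in\cX$, both $\hat f_h(x)$ and $\hat f_h(y)$ are at most $f(x)+r$, where $r=Ch^\gamma+c\|x-y\|^\gamma$. Therefore $G_h(x,y)\ge K_h(x-y)/(f(x)+r)$, and
\begin{equation}\label{eq:compare}
\frac{K_h(x-y)}{f(x)}-G_h(x,y)\le\frac{r\,K_h(x-y)}{f_{min}^2}\le C'h^\gamma K_{2h}(x-y).
\end{equation}
The last inequality holds because, with $s=\|x-y\|/h$, the ratio of $rK_h(x-y)$ to $h^\gamma K_{2h}(x-y)$ is $2^d(C+cs^\gamma)e^{-3s^2/8}$, which is bounded. The average of the right side of (\ref{eq:compare}) over all pairs $(X_l,X_m)$ is $C'h^\gamma\frac1n\sum_l\hat f_{2h}(X_l)$. This is $\cO(h^\gamma)$ by Lemma~\ref{lem:kde} at bandwidth $2h$. Thus (\ref{eq:step2}) gives
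\begin{equation}\label{eq:step3}
\E\,u(X,Y)\le W_n+\cO(h^\gamma).
\end{equation}

Inequalities (\ref{eq:step1}) and (\ref{eq:step3}) prove (\ref{eq:main}). Moreover $\E\,u(X,Y)\ge\Gamma-\beta_h$, so (\ref{eq:step3}) gives $\liminf W_n\ge\Gamma$. Under (C1) we have $\Gamma>0$, and then $\beta_h+\cO(h^\gamma)=o(W_n)$.
\qed
\end{proof}

\begin{MyRemark}\normalfont
The coefficient $1$ of $W_n$ in (\ref{eq:main}) is optimal. Indeed,
\begin{equation}\label{eq:gap}
T_n-W_n=\frac1{n^2}\sum_{l<m}\theta_{lm}K_h(X_l-X_m)\big(\hat f_h(X_l)^{-1/2}-\hat f_h(X_m)^{-1/2}\big)^2\ge0 .
\end{equation}
Together with Theorem~\ref{thm:nn} and $\liminf W_n\ge\Gamma$, this shows that $W_n\to\Gamma$. When $\eta_i\equiv1/Q$, every classifier has error $\Gamma$.
\end{MyRemark}

\begin{MyRemark}\normalfont
Suppose that the points of $\cX$ within distance $\rho$ of its boundary have volume $\cO(\rho)$, as for a box or a Lipschitz domain. Then $\beta_h=\cO(h)$, and for $\gamma\le1$ the bound (\ref{eq:main}) reads $R(\PI)\le W_n+\cO(h^\gamma)$.

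In general $\beta_h$ cannot be dropped from (\ref{eq:main}). Take $\cX=[0,1]$, $Q=2$, $p_1=p_2=1/2$, $\gamma=2$ and $h=n^{-1/6}$, so that $R(\PI)=1/2$. Here $w_h\ge1/3$ for large $n$, so Lemma~\ref{lem:kde} and (\ref{eq:rows}) give $T_n=1/2+\cO(h^2)$. By (\ref{eq:lln}), there are $(1+o(1))nh/2$ points of class $1$ in $[0,h]$, and likewise of class $2$ in $[2h,3h]$. Let $\Phi$ be the standard normal distribution function. Then $\hat f_h\le\Phi(1)+o(1)$ on the first interval, and $\hat f_h\ge\Phi(2)-o(1)$ on the second. Each such pair has $K_h\ge K_1(3)/h$, so (\ref{eq:gap}) is at least $c_0h$ for some $c_0>0$. Hence $R(\PI)-W_n\ge c_0h-\cO(h^2)$.
\end{MyRemark}

\subsection{Connection to Low Density Separation}

Let a hypersurface $S$ divide the domain into two parts $S_1$ and $S_2$. Narayanan et al.~\cite{NBN06} show that the normalized cut along $S$, suitably scaled, converges to the weighted volume $\int_Sf$. Combining this with (\ref{eq:source}), \cite[Theorem~5]{YH12} asserts under (A1), (B), (C1)--(C2) and $h>n^{-1/(4d+4)}$ that
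\begin{equation}\label{eq:lds}
\lim_{n\to\infty}\frac{R(\PI)}{h\int_Sf}\le\sqrt{2/\pi},
\end{equation}
and that the constant is optimal. However, (C1) forces every classifier to have error at least $\E[1-\max_i\eta_i(X)]>0$. The ratio in (\ref{eq:lds}) then tends to infinity whenever $0<\int_Sf<\infty$. The cut of \cite{NBN06} corresponds to labels determined by the side of $S$, and such labels violate (C1). For these labels a standard blow-up argument gives more than (\ref{eq:lds}).

\begin{MyTheorem}\label{thm:lds}
Let $S_1,S_2\subset\cX$ be disjoint open sets with Lipschitz boundaries that cover $\cX$ up to a null set, and let $Y=i$ when $X\in S_i$. Suppose that $f$ satisfies (A1) and is H\"older on $\cX$ with exponent $\gamma$, and that $\delta_n\to0$. With probability $1$, $R(\PI)=o(h)$.
\end{MyTheorem}
\begin{proof}
Put $q_i=K_h*\1_{S_i}$, so that $q_1+q_2\le1$. The mean of $\hat p_i(x)$ is now $\int_{S_i}K_h(x-y)f(y)\,dy=q_i(x)f(x)+\cO(h^\gamma)$. The net argument of Lemma~\ref{lem:kde} uses no smoothness, so $\hat p_i=q_if+\cO(\delta_n)$ on $\cX$. A misclassified point of $S_1$ has $\hat p_1\le\hat p_2$. It therefore lies in
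\[
A_n=\{x\in S_1:q_1(x)\le1/2+\varepsilon_n\}
\]
for a suitable sequence $\varepsilon_n\to0$. By (A1) and symmetry, it suffices to show that $A_n$ has volume $o(h)$.

Let $Z=(Z',Z_d)$ be standard Gaussian in $\R^{d-1}\times\R$, so that $q_1(x)=\Pr[x+hZ\in S_1]$. Choose $\rho$ with $\Pr[\|Z\|<\rho]\ge3/4$. For large $n$, every point of $A_n$ is within $\rho h$ of $\partial S_1$. Cover $\partial S_1$ by finitely many bounded open cylinders in each of which, after a rotation, $S_1$ is the region above the graph of a $\Lambda$-Lipschitz function $\varphi$. For large $n$, each point of $A_n$ shares a cylinder with a nearest boundary point. There it has the form $x=(s,\varphi(s)+th)$ with $0<t\le(1+\Lambda)\rho$.

By Rademacher's theorem, $\varphi$ is differentiable at almost every $s$. For such $s$ and fixed $t>0$,
\[
q_1(s,\varphi(s)+th)\longrightarrow\Pr\big[t+Z_d>\nabla\varphi(s)\cdot Z'\big]>\tfrac12 .
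\]
So the indicator of $A_n$ tends to $0$ for almost every $(s,t)$, and these coordinates range over a fixed bounded set. Since $dx=h\,ds\,dt$, dominated convergence finishes the proof.
\qed
\end{proof}

In this model, therefore, (\ref{eq:lds}) holds with limit $0$ whenever $\int_Sf>0$, and its constant is not optimal.

\subsection{Connection to Diffusion Maps}

Diffusion maps \cite{CL06} divide the kernel by a power of the density at each endpoint. Yang and Huang associate the power $1/2$ (the Fokker--Planck case) with the misclassification error, and the power $1$ (the Laplace--Beltrami case) with the misclassified volume. The proof of Theorem~\ref{thm:main} covers all nonnegative powers. For $a,b\ge0$ and $\sigma=a+b$, put
\begin{align*}
R_\sigma(F)&=\int_{\cX}\big(1-\eta_{F(x)}(x)\big)f(x)^{2-\sigma}dx,\\
W_n^{a,b}&=\frac1{n^2}\sum_{l,m}\theta_{lm}\frac{K_h(X_l-X_m)}{\hat f_h(X_l)^a\hat f_h(X_m)^b}.
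\end{align*}

\begin{MyTheorem}\label{thm:weights}
Assume (A1), (B) and (C1)--(C2). With probability $1$,
\[
R_\sigma(\PI)\le W_n^{a,b}+\cO(\beta_h+h^\gamma),
\]
and $R_\sigma(\PI)\le2W_n^{a,b}$ for all large $n$.
\end{MyTheorem}
\begin{proof}
In the proof of Theorem~\ref{thm:main}, multiply $u(x,i)$ and $v(x,i)$ by $f(x)^{1-\sigma}$, which lies between two positive constants. Step~1 gives $R_\sigma(\PI)\le\E\,u(X,Y)+\cO(\beta_h+h^\gamma)$. Step~2 gives (\ref{eq:step2}) with denominator $f(X_l)^\sigma$. In Step~3 we have $\hat f_h(x)^a\hat f_h(y)^b\le(f(x)+r)^\sigma$ and
\[
f(x)^{-\sigma}-(f(x)+r)^{-\sigma}\le\sigma r/f_{min}^{\sigma+1},
\]
so $\E\,u(X,Y)\le W_n^{a,b}+\cO(h^\gamma)$ as before. This proves the first claim. It also gives $\liminf W_n^{a,b}\ge\Gamma\inf_{\cX}f^{1-\sigma}>0$, which proves the second.
\qed
\end{proof}

The case $a=\alpha$, $b=1-\alpha$ is \cite[Remark~1]{YH12}. The case $a=b=1$ gives \cite[Theorem~4]{YH12}. The misclassified volume is defined there only in words, and we take it to be $R_2(F)=\int_{\cX}\Pr[Y\ne F(x)\mid X=x]\,dx$.

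\section{Conclusion}\label{sec:conclusion}

The pairwise bound for the plug-in classifier rests on three facts. The classifier minimizes the vote against its output, the average vote against the sample labels is a graph cut, and the denominator of this cut can be changed by a pointwise inequality. One elementary kernel estimate makes these facts rigorous on any bounded domain. The same estimate handles the soft NN rule, and the same three steps give an error bound for every normalization used in Diffusion maps.

\end{document}
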